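# An $\mathcal S$-transform for non-Hermitian matrices from a multiplicative spherical integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousseyroux and Potters traced the $\mathcal R$-transforms of a non-Hermitian matrix back to one scalar function $\mathcal H$, defined by a spherical integral. We construct its multiplicative counterpart. We introduce a spherical integral with three integer exponents that factorizes exactly for the product $AUBU^*$. For bounded matrices whose normalized trace stays away from zero, and for exponents up to a small multiple of the dimension, we prove that it is governed by an explicit function $\mathcal K$ of three variables. For bounded $*$-free operators with non-zero traces, $\mathcal K_{AB}=\mathcal K_A+\mathcal K_B$, and $\mathcal K$ determines the singular values of all shifts, hence the Brown measure. With no assumption on the traces, we give scalar subordination equations for the product of two non-scalar bounded $*$-free operators. They have exactly one solution at every point of the plane and every positive regularization. Finally, for bounded limits of products of small identically distributed free steps, $\mathcal K$ is twice the function $\mathcal H$ of the sum of the steps, after a quadratic change of variables.

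---

Products of non-Hermitian matrices describe random walks on the linear group and many iterative algorithms. Their spectra are studied through the log-determinant potential

$$
\Delta_M(z,\epsilon)=\tau\log\big(|z-M|^2+\epsilon\big),\qquad z\in\mathbb C,\ \epsilon>0, \tag{1}
$$

where $|X|^2=X^*X$. Throughout, $M$ is a bounded element of a von Neumann algebra with a faithful normal tracial state $\tau$, for instance an $N\times N$ matrix with $\tau=\frac1N\operatorname{Tr}$. Knowing $\Delta_M$ amounts to knowing the singular-value distribution of every shift $z-M$. The Brown measure [3] is $\frac1\pi\partial_z\partial_{\bar z}\Delta_M(z,0^+)$.

Free sums are described by a $2\times2$ matrix-valued $\mathcal R$-transform. Bousseyroux and Potters [1] showed by the replica method that its entries are derivatives of the large-$N$ limit of

$$
\mathcal H^N_M(\alpha,\beta,\bar\beta)=\frac1{2N}\log\mathbb E_U\exp\big(2N\Re\langle\psi_1,UMU^*\psi_2\rangle\big). \tag{2}
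$$

Here $U$ is Haar unitary, $\alpha=\|\psi_1\|\|\psi_2\|$ and $\beta=\langle\psi_1,\psi_2\rangle$. This extends the Hermitian theorem of Guionnet and Maïda [11].

Products are less well understood. Voiculescu's $S$-transform [4] treats positive or unitary factors, and the Haagerup–Larsen theorem [5] treats bi-invariant ones. Brown measures are also known for the free multiplicative Brownian motion [9] and for random walks with bi-invariant steps [10].

For general factors, Burda, Janik and Nowak [6] derived diagrammatically a law involving non-commuting $2\times2$ matrices. Operator-valued $S$-transforms obey a twisted product rule [7], and linearization gives a matrix-valued algorithm [8]. The closest work is [2], which obtains equations for the spectrum of $AB$ by non-rigorous methods, together with scalar $S$-transforms that apply outside the spectrum. Its authors note that these transforms do not determine the two-dimensional spectrum, and that a multiplicative subordination relation appears difficult to find.

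Multiplicative spherical integrals have been studied for positive matrices, where their limit is the integral of the logarithm of the $S$-transform [12, 13]. See [14] for a related approach to bi-invariant products. These integrals see only one Hermitian spectrum. We therefore ask: **is there a spherical integral that carries the same information as (2), but factorizes under products?** Here is the answer.

**Definition 1.** Let $M$ be an $N\times N$ matrix, $N\ge2$, and $\tilde M=UMU^*$. For integers $k,l,m\ge0$, set

$$
\mathcal J_M(k,l,m)=\mathbb E_U\Big[(\tilde M_{11}+\tilde M_{21})^k\ \overline{(\tilde M_{11}-\tilde M_{21})}^{\,l}\ \|\tilde Me_1\|^{2m}\Big]. \tag{3}
$$

Its large-$N$ behaviour is described by the following transform.

**Definition 2.** Assume $\tau(M)\neq0$. Near the origin of $\mathbb C^4$, let

$$
\Pi=(1-yM^*)(1-xM)+\sigma-wM^*M,\qquad F_M(x,y,w,\sigma)=-\tau\log\Pi. \tag{4}
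$$

The gradient of $F_M$ at the origin is $(\tau(M),\tau(M^*),\tau(M^*M),-1)$, which has no zero entry. For small $p,q,r\in\mathbb C$, the equations

$$
\begin{gathered}
p=x\,\tau\big(\Pi^{-1}(1-yM^*)M\big),\qquad q=y\,\tau\big(\Pi^{-1}M^*(1-xM)\big),\\
r=w\,\tau(\Pi^{-1}M^*M)=\sigma\,\tau(\Pi^{-1})
\end{gathered} \tag{5}
$$

therefore have a unique small solution $(x,y,w,\sigma)$. The functions

$$
\mathcal S_1=\frac p{(1+p)x},\qquad \mathcal S_2=\frac q{(1+q)y},\qquad \mathcal S_3=\frac\sigma w \tag{6}
$$

are holomorphic and non-zero near the origin. We set

$$
\mathcal K_M(p,q,r)=F_M(x,y,w,\sigma)-\log\big[(1+p)(1+q)\big]+p\log\mathcal S_1+q\log\mathcal S_2+r\log\mathcal S_3. \tag{7}
$$

At the origin the last three logarithms are a chosen value of $\log\tau(M)$, its conjugate, and the real number $\log\tau(M^*M)$.

**Remarks.**

- Equations (5) say that $F_M-p\log x-q\log y-r\log(w/\sigma)$ is stationary. Thus the three transforms come from one function:
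$$
\nabla\mathcal K_M=(\log\mathcal S_1,\log\mathcal S_2,\log\mathcal S_3). \tag{8}
$$
- On the coordinate axes one finds Voiculescu's transforms: $\mathcal S_1(p,0,0)=1/S_M(p)$, $\mathcal S_2(0,q,0)=1/S_{M^*}(q)$ and $\mathcal S_3(0,0,r)=1/S_{M^*M}(r)$.

We can now state the results. They are all proved in the Appendices, without replicas.

**Result 1.** *(i) For all $N\times N$ matrices $A,B$ and Haar unitary $V$,*

$$
\mathbb E_V\,\mathcal J_{AVBV^*}(k,l,m)=\mathcal J_A(k,l,m)\,\mathcal J_B(k,l,m). \tag{9}
$$

*(ii) For every $C_0\ge1$ and $\kappa>0$ there exist $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$, $\|M\|\le C_0$, $|\tau(M)|\ge1/C_0$ and $0\le k,l,m\le\delta N$, then*

$$
\Big|\mathcal J_M(k,l,m)\,e^{-N\mathcal K_M(k/N,\,l/N,\,m/N)}-1\Big|\le\kappa. \tag{10}
$$

**Remarks.**

- The family (3) is a triangular rearrangement of the joint moments of $\tilde M_{11}$, its conjugate, and $\|\tilde Me_1\|^2$. It is therefore equivalent to the joint law of $(\tilde M_{11},\tilde M_{21})$, and so to $\mathcal H_M^N$.
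- If uniformly bounded matrices $M_N$ converge in $*$-moments to $M$ with $\tau(M)\ne0$, then $F_{M_N}\to F_M$ near the origin. Hence $\mathcal K_M$ is the limiting exponent in (10).

**Result 2.** *Let $A,B$ be bounded and $*$-free, with non-zero traces. Choosing $\log\tau(AB)=\log\tau(A)+\log\tau(B)$, one has near the origin*

$$
\mathcal K_{AB}=\mathcal K_A+\mathcal K_B. \tag{11}
$$

*Moreover, when $\tau(M)\ne0$, the germ $\mathcal K_M$ determines $\Delta_M$ on all of $\mathbb C\times(0,\infty)$. Conversely, $\Delta_M$ determines $\mathcal K_M$ up to the choice of $\log\tau(M)$.*

**Remarks.**

- Each Taylor coefficient of $\mathcal K$ is additive. The coefficient of $pr$, for example, is $\tau(M^*M^2)/[\tau(M)\tau(M^*M)]-1$.
- Equation (11) also allows deconvolution: for non-zero traces, $\Delta_{AB}$ and $\Delta_B$ determine $\Delta_A$.

Result 2 reaches the interior of the spectrum only by analytic continuation, and it excludes centered factors. Both limitations disappear if the solutions of (5) are parametrized by $(z,\epsilon)$.

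**Definition 3.** Let $M\ne0$ have arbitrary trace, and let $z\in\mathbb C$, $\epsilon>0$. With $P=|z-M|^2+\epsilon$, put

$$
h=\tau(P^{-1})=\partial_\epsilon\Delta_M,\qquad g=\tau\big(P^{-1}(z-M)^*\big)=\partial_z\Delta_M,\qquad \rho=\frac{\tau(P^{-1}M^*M)}h. \tag{12}
$$

Define $c,x,\sigma$ by

$$
(1-\rho c)(1-|z|^2c)=\epsilon c,\qquad x=c\bar z,\qquad\sigma=\rho(|x|^2-c), \tag{13}
$$

where $c$ is the unique positive root for which both factors on the left are positive. With $y=\bar x$ and $w=\sigma/\rho$, one has $\Pi=cP$. Define $p$ and $r$ by (5), and put

$$
\mathcal S=\frac{\tau\big(\Pi^{-1}(1-\bar xM^*)M\big)}{1+p},\qquad\text{so that}\qquad x\mathcal S=\frac p{1+p}.
$$

We call $(p,r,x,\mathcal S,\rho)$ the *data* of $M$ at $(z,\epsilon)$.

The data are explicit functions of $z,\epsilon,h,g$. Indeed, $\rho h=|z|^2h+1-\epsilon h-2\Re(zg)$, and with $r'=1+2\Re p+r$ we check in Appendix A.3 that

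$$
\begin{gathered}
r=-\rho h(1-c|z|^2),\qquad r'=h(1-\rho c)/c,\\
p+r=zg+\epsilon h-1,\qquad(1+p)\mathcal S=r'z-\bar g/c.
\end{gathered} \tag{14}
$$

In particular $r<0<r'$, so that $1+p\neq0$. Also $rr'=-\epsilon\rho h^2$ and $\sigma(1+2\Re p)=r(1-\rho|x|^2)$.

**Result 3.** *Let $A,B$ be bounded and $*$-free, neither being a multiple of the identity. Fix any $z\in\mathbb C$ and $\epsilon>0$. Given two points $(z_A,\epsilon_A)$ and $(z_B,\epsilon_B)$ of $\mathbb C\times(0,\infty)$, take the data of $A$ and $B$ at these points. Put $\rho=\rho_A\rho_B$, and compute $c,x,\sigma$ from $(z,\epsilon,\rho)$ by (13). There is exactly one pair of points such that*

$$
x_A=x\,\mathcal S_B,\qquad x_B=x\,\mathcal S_A,\qquad r_A=r_B=\frac{\sigma(1+2\Re p_A)}{1-\rho|x|^2}. \tag{15}
$$

*For this pair, the data of $AB$ at $(z,\epsilon)$ are*

$$
p_{AB}=p_A=p_B,\qquad r_{AB}=r_A=r_B,\qquad\mathcal S_{AB}=\mathcal S_A\mathcal S_B,\qquad\rho_{AB}=\rho_A\rho_B. \tag{16}
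$$

*In particular, $\partial_\epsilon\Delta_{AB}(z,\epsilon)=c\,r_A/\sigma$.*

**Remarks.**

- The system involves only $\Delta_A$ and $\Delta_B$. It requires no invertibility and no choice of branch.
- Suppose that, at some $z\ne0$, $g\to\mathfrak g$ and $\epsilon h^2\to\mathfrak o^2\in(0,\infty)$ as $\epsilon\to0$. This is the regime inside the spectrum considered in [1]. Then $h\to\infty$, $\rho\to|z|^2$ and $x\to1/z$. The limiting data satisfy
$$
\mathcal S=\frac{zp}{1+p},\qquad\rho=|z|^2,\qquad z\mathfrak g=1+p+r,\qquad|z|^2\mathfrak o^2=-rr'. \tag{17}
$$

We finally relate $\mathcal K$ to $\mathcal H$. For a non-empty word $\mathsf w$ in two letters $Y,Y^*$, let $\omega_{\mathsf w}$ be the product, over cyclically consecutive letters, of $\beta$ for $YY$, $\tilde\beta$ for $Y^*Y^*$, and $\alpha$ for a mixed pair. The potential of the matrix-valued $\mathcal R$-transform, identified in [1] with the limit of (2), is the free cumulant series

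$$
2\mathcal H_Y(\alpha,\beta,\tilde\beta)=\sum_{\mathsf w}\frac{\omega_{\mathsf w}}{|\mathsf w|}\,\kappa_{\mathsf w}(Y). \tag{18}
$$

We take (18) as the definition of $\mathcal H_Y$. It depends on $\alpha$ only through $\alpha^2$.

**Result 4.** *Let $X_n$ be uniformly bounded operators such that $n\,\tau(\mathsf w(X_n,X_n^*))$ converges for every non-empty word. Let $X_{n,1},\dots,X_{n,n}$ be $*$-free copies of $X_n$, and let $Y$ be the limit in $*$-moments of their sum. Assume that $(1+X_{n,1})\cdots(1+X_{n,n})$ converges in $*$-moments to a bounded operator $B$. Then, with $\log\tau(B)=\tau(Y)$, one has near the origin*

$$
\mathcal K_B(p,q,r)=2\mathcal H_Y(\alpha,\beta,\tilde\beta),\qquad\alpha^2=r(1+p+q+r),\quad\beta=p+r,\quad\tilde\beta=q+r. \tag{19}
$$

*This function extends holomorphically to a neighbourhood of $\{q=\bar p,\ r<0<r'\}$. At every $(z,\epsilon)$, the data of $B$ satisfy*

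$$
\mathcal S=\exp\partial_p\mathcal K_B(p,\bar p,r),\qquad\rho=\exp\partial_r\mathcal K_B(p,\bar p,r). \tag{20}
$$

**Remarks.**

- This is a non-normal analogue of the correspondence between additive and multiplicative free infinitely divisible laws on the line and the circle; see [19]. Two examples are given in Appendix A.6.

To summarize, $\mathcal K$ does for free products what $\mathcal H$ does for free sums, and Result 3 is its global form. We have not studied (3) for large exponents or for centered matrices. Our spectral statements concern $\Delta$ and the Brown measure, and we do not address the convergence of eigenvalues at finite $N$.

## A. Appendices

### A.1 Reminder on subordination

Write $\Re T=(T+T^*)/2$. For matrices with operator entries, $E$ denotes $\tau$ applied entrywise. Similarly, $E_A$ and $E_B$ denote the entrywise conditional expectations onto the algebras generated by the $*$-free operators $A$ and $B$. We use the subordination theorem of [16, 17], multiplied by $i$.

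*Let $X_1,X_2$ be skew-adjoint matrices with entries in the algebras of $A$ and $B$ respectively. Let $L$ be a scalar matrix with $\Re L>0$. There is a unique pair of scalar matrices with $\Re W_1,\Re W_2>0$ and*

$$
E(W_1-X_1)^{-1}=E(W_2-X_2)^{-1}=(W_1+W_2-L)^{-1}. \tag{21}
$$

*For this pair, $E_A(L-X_1-X_2)^{-1}=(W_1-X_1)^{-1}$ and $E_B(L-X_1-X_2)^{-1}=(W_2-X_2)^{-1}$.*

For a scalar $2\times2$ matrix $Z$ with $\Re Z>0$, put

$$
H_M=\begin{pmatrix}0&M\\-M^*&0\end{pmatrix},\qquad\mathbf G_M=(Z-H_M)^{-1},\qquad G_M=E\,\mathbf G_M,\qquad\Sigma_M=Z-G_M^{-1}.
$$

Let $W$ be a scalar $4\times4$ matrix with $\Re W>0$, split into $2\times2$ blocks labelled $a,b$. Let $Z_A=W_{aa}-W_{ab}W_{bb}^{-1}W_{ba}$ be its Schur complement. The inverse of $W-H_A\oplus0$ has $aa$ block $\mathbf G_A(Z_A)$ and is an affine function of this block. Hence

$$
E(W-H_A\oplus0)^{-1}=\big(W-\Sigma_A(Z_A)\oplus0\big)^{-1}. \tag{22}
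$$

Take $X_1=H_A\oplus0$ and $X_2=0\oplus H_B$. By (22) and its analogue for $B$, (21) becomes $W_1=L-0\oplus\Sigma_B$ and $W_2=L-\Sigma_A\oplus0$. Here $\Sigma_A=\Sigma_A(Z_A)$, $\Sigma_B=\Sigma_B(Z_B)$, and

$$
Z_A=L_{aa}-L_{ab}(L_{bb}-\Sigma_B)^{-1}L_{ba},\qquad Z_B=L_{bb}-L_{ba}(L_{aa}-\Sigma_A)^{-1}L_{ab}. \tag{23}
$$

### A.2 Derivation of Result 1

**Factorization.** Let $T_Mf(\psi)=\mathbb E_Uf(UMU^*\psi)$. This operator commutes with $U(N)$ and preserves the polynomials of each bidegree in $(\psi,\bar\psi)$. Let $\mathscr H_{k,l}$ be the space of harmonic polynomials of bidegree $(k,l)$. The polynomials of a given bidegree are a direct sum of spaces $\|\psi\|^{2m}\mathscr H_{k,l}$, which are irreducible and pairwise inequivalent [15]. By Schur's lemma, $T_M$ is a scalar on each of them.

The polynomial

$$
f(\psi)=(\psi_1+\psi_2)^k(\bar\psi_1-\bar\psi_2)^l\|\psi\|^{2m}
$$

belongs to $\|\psi\|^{2m}\mathscr H_{k,l}$, and $f(e_1)=1$. The scalar is therefore $\mathcal J_M(k,l,m)$. Since $U$ and $UV$ are independent Haar unitaries, $\mathbb E_VT_{AVBV^*}=T_BT_A$. This proves (9).

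**Generating function.** Given $\tilde M_{11}$ and $\|\tilde Me_1\|$, one has $\tilde M_{21}=R\,\xi_1$. Here $R^2=\|\tilde Me_1\|^2-|\tilde M_{11}|^2$, and $\xi$ is uniform on the unit sphere of $\mathbb C^{N-1}$. The moments $\mathbb E|\xi_1|^{2j}=\binom{N-2+j}j^{-1}$ give

$$
\mathbb E\,(1-s\xi_1)^{1-N}(1-t\bar\xi_1)^{1-N}=(1-st)^{1-N}.
$$

Put $b_{kl}=\binom{N-2+k}k\binom{N-2+l}l$, and let $u$ be uniform on the unit sphere of $\mathbb C^N$. For small $x,y,v$ we obtain

$$
\sum_{k,l,m}b_{kl}\,\mathcal J_M(k,l,m)\,x^ky^lv^m=\mathbb E_u\Big[\langle u,(1-yM^*)(1-xM)u\rangle^{1-N}\langle u,(1-vM^*M)u\rangle^{-1}\Big].
$$

Now use two identities. The first is $a^{1-N}b^{-1}=(N-1)\int_0^\infty(a+\sigma b)^{-N}d\sigma$. The second is $\mathbb E_u\langle u,Cu\rangle^{-N}=1/\det C$ for $\Re C>0$, which is the Gaussian integral in polar coordinates. Extracting coefficients gives

$$
\frac{b_{kl}}{N-1}\,\mathcal J_M(k,l,m)=\int_0^\infty\sigma^m\,[x^ky^lw^m]\,\frac1{\det\Pi}\ d\sigma. \tag{24}
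$$

**The saddle point.** Write $\zeta=(x,y,w,\sigma)$. For small $\nu\in\mathbb C^4$, let $\zeta^M(\nu)$ be the small solution of $\zeta_j\partial_jF_M=\nu_j$. Define

$$
\tilde{\mathcal K}_M(\nu)=F_M(\zeta^M)-F_1(\zeta^1)+\sum_{j=1}^4\nu_j\log\frac{\partial_jF_M(\zeta^M)}{\partial_jF_1(\zeta^1)}. \tag{25}
$$

The last ratios equal $\zeta^1_j/\zeta^M_j$. For $\nu=(p,q,r,-r)$, the solution for the identity is

$$
x=\frac p{1+p},\qquad y=\frac q{1+q},\qquad w=\sigma=\frac r{(1+p)(1+q)}. \tag{26}
$$

Thus $\tilde{\mathcal K}_M(p,q,r,-r)=\mathcal K_M(p,q,r)$. By stationarity, $\partial_j\tilde{\mathcal K}_M$ is the $j$-th logarithm in (25). In particular, $\partial_4\tilde{\mathcal K}_M=O(|\nu|)$.

Constants below depend only on $C_0$. Fix a small $\delta'$, then $\delta\ll\delta'$, and let $N\ge1/\delta$. Take

$$
\nu=\tfrac1N(k,l,m,-m-1),\qquad a_j=N|\nu_j|,\qquad\zeta^*=\zeta^M(\nu).
$$

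Then $|\zeta_j^*|\le C|\nu_j|$ and $\zeta^*_4=|\nu_4|(1+O(\delta))$. The integrand of (24) is holomorphic in $\Re\sigma>0$ and is $O(|\sigma|^{m-N})$. We may thus rotate the half-line so that it passes through $\zeta_4^*$.

Set $\zeta_j=\zeta_j^*t_j$, with $t_j=e^{i\theta_j}$ for $j\le3$ and $t_4>0$. By Cauchy's formula, with the convention $0^0=1$, the right side of (24) is

$$
e^{NF_M(\zeta^*)}\prod_j(\zeta_j^*)^{-N\nu_j}\int\frac{\det\Pi(\zeta^*)}{\det\Pi(\zeta)}\prod_jt_j^{-N\nu_j}\,d\mu,\qquad d\mu=\frac{d\theta_1d\theta_2d\theta_3}{(2\pi)^3}\frac{dt_4}{t_4}. \tag{27}
$$

We compare the last integral with

$$
I=\int\prod_je^{N\nu_j(t_j-1)}t_j^{-N\nu_j}\,d\mu=\frac{e^{a_4}\Gamma(a_4)}{a_4^{a_4}}\prod_{j\le3}\frac{e^{-a_j}a_j^{a_j}}{a_j!}\asymp\prod_j(1+a_j)^{-1/2}.
$$

The integrand of $I$ has modulus $e^{-\Psi}$, where

$$
\Psi=\sum_{j\le3}a_j(1-\cos\theta_j)+a_4(t_4-1-\log t_4).
$$

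Standard one-dimensional estimates give $\int e^{-\Psi/4}d\mu\le CI$.

In the region $|\sigma|\le\delta'$, Taylor's formula gives

$$
F_M(\zeta)-F_M(\zeta^*)=\sum_j\nu_j(t_j-1)+\mathcal E,\qquad|\mathcal E|\le C\sum_j\nu_j^2|t_j-1|^2.
$$

Since $t-1-\log t\ge(t-1)^2/(2\max(t,1))$, we get $N|\mathcal E|\le C\delta'\Psi$. The two integrands therefore differ by at most $C\delta'e^{-\Psi/4}$, whose integral is $O(\delta')I$.

In the region $s=|\sigma|>\delta'$, both $|\det\Pi(\zeta^*)/\det\Pi(\zeta)|$ and $|\prod_je^{N\nu_j(t_j-1)}|$ are at most $e^{CN\delta}(1+s/2)^{-N}$. Moreover,

$$
t_4^{a_4}\,dt_4/t_4=|\zeta_4^*|^{-a_4}s^m\,ds,\qquad|\zeta_4^*|^{-a_4}\le e^{CN\delta\log(1/\delta)}.
$$

For large $N$, this region contributes at most $e^{CN\delta\log(1/\delta)}(1+\delta'/2)^{-N/2}$ to either integral. This is exponentially small when $\delta\ll\delta'$, whereas $I\ge N^{-2}/C$.

The integral in (27) is thus $I(1+O(\delta'))$. The same holds for the identity matrix, with the same $I$, and $\mathcal J_1=1$. Dividing gives $\mathcal J_M=e^{N\tilde{\mathcal K}_M(\nu)}(1+O(\delta'))$. Replacing $\nu_4$ by $-m/N$ changes the exponent by $O(\delta)$. This proves (10). ∎

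### A.3 Derivation of Result 3

**Step 1: the relations (14).** Let $b=\tau(P^{-1}M)=zh-\bar g$. From $\Pi=cP$ we get $r=\sigma h/c$, which is the first relation. We also get

$$
\tau\big(\Pi^{-1}(1-\bar xM^*)M\big)=(b-\rho\bar xh)/c. \tag{28}
$$

Hence $p+r=\bar zb-\rho h=\tau(P^{-1}(z-M)^*M)=zg+\epsilon h-1$. The identity $\tau(P^{-1}P)=1$ reads $1+2\Re(p+r)=(|z|^2+\epsilon-\rho)h$. Subtracting $r$ and using (13) gives the formula for $r'$. The last relation then follows from (28).

**Step 2: the data in terms of the resolvent.** Let

$$
Z=\begin{pmatrix}\eta_1&z\\-\bar z&\eta_2\end{pmatrix},\qquad\eta_1,\eta_2>0,\quad\eta_1\eta_2=\epsilon. \tag{29}
$$

With $d=z-M$ and $\tilde P=dd^*+\epsilon$,

$$
\mathbf G_M=\begin{pmatrix}\eta_2\tilde P^{-1}&-dP^{-1}\\P^{-1}d^*&\eta_1P^{-1}\end{pmatrix},\qquad G_M=\begin{pmatrix}\eta_2h&-\bar g\\g&\eta_1h\end{pmatrix}.
$$

Put $\gamma=\tau(\mathbf G_{22})=\eta_1h$ and $\gamma'=\tau(M\mathbf G_{22}M^*)=\rho\gamma$. At a given point $(z,\epsilon)$, any $\gamma>0$ can be obtained by choosing $\eta_1$. Traciality and $\tilde P^{-1}d=dP^{-1}$ give

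$$
p+r=\tau(M\mathbf G_{21}),\qquad-rr'=\gamma'\,\tau(\mathbf G_{11})=\gamma\,\tau(M^*\mathbf G_{11}M). \tag{30}
$$

These two numbers determine $p$ and $r$, because $r<0<r'$ and $r+r'=1+2\Re(p+r)$.

The matrix $\Sigma_M$ satisfies $\Sigma_{21}=-\overline{\Sigma_{12}}$. Its diagonal entries are $\lambda\eta_1$ and $\lambda\eta_2$, with $\lambda=1-h/(\epsilon h^2+|g|^2)$. By Cauchy–Schwarz,

$$
h=\epsilon\,\tau(P^{-2})+\tau(|dP^{-1}|^2)\ge\epsilon h^2+|g|^2,
$$

with equality only if $M$ is a scalar. Thus $\Re\Sigma_M<0$ for non-scalar $M$.

**Step 3: a common normal form for $Z$ and $\Sigma_M$.** We borrow the viewpoint of two-port network theory. The *graph* of a $2\times2$ matrix $T$ is the plane of all $(u,v;u',v')\in\mathbb C^4$ with

$$
T\binom{v'}u=\binom{u'}{-v}.
$$

For $s\in\{r,r'\}$, let $[u,u']_s$ be the vector with $v=-su/\gamma$ and $v'=-su'/\gamma'$. The vectors of type $r$ and of type $r'$ form two complementary planes. We claim that

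$$
\operatorname{graph}Z=\operatorname{span}\big([x,1]_r,\ [1,\rho\bar x]_{r'}\big),\qquad\operatorname{graph}\Sigma_M=\operatorname{span}\big([1,\mathcal S]_r,\ [\bar{\mathcal S},\rho]_{r'}\big). \tag{31}
$$

For a vector $[u,u']_r$, (13) and the first line of (14) give

$$
Z\binom{v'}u-\binom{u'}{-v}=(u-xu')\,\vartheta,\qquad\vartheta=\binom z{-r/(c\gamma')}.
$$

So $[x,1]_r$ lies in the graph of $Z$. The second line of (14), with $\eta_2h=-rr'/\gamma'$, gives

$$
G_M\vartheta=(1+p)\binom{-r\mathcal S/\gamma'}1.
$$

Since $1-x\mathcal S=1/(1+p)$, the vector $[1,\mathcal S]_r$ lies in the graph of $Z-G_M^{-1}$.

Both matrices have a diagonal that is a real multiple of $(\eta_1,\eta_2)$, and both satisfy $T_{21}=-\overline{T_{12}}$. Their graphs are therefore invariant under

$$
(u,v;u',v')\mapsto(\eta_1\bar v',\,-\eta_2\bar u';\ \eta_1\bar v,\,-\eta_2\bar u).
$$

Because $\eta_2/\eta_1=-rr'/(\gamma\gamma')$, this map sends $[u,u']_r$ to a positive multiple of $[\bar u',\rho\bar u]_{r'}$. This proves (31). The statement about $Z$ used only (13) and the first line of (14).

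**Step 4: linearization.** From now on, $Z$ is (29) with $\eta_1=1$ and $\eta_2=\epsilon$, and $\mathbf G=\mathbf G_{AB}(Z)$. Let $H=H_A\oplus H_B$ and

$$
L=\begin{pmatrix}1&0&0&z\\0&0&-1&0\\0&1&0&0\\-\bar z&0&0&\epsilon\end{pmatrix},\qquad V=\begin{pmatrix}1&0&A&0\\0&B^*&0&1\end{pmatrix}.
$$

Eliminating the two middle unknowns shows that $L-H$ is invertible, with

$$
(L-H)^{-1}=V^*\mathbf GV+e_{23}-e_{32}, \tag{32}
$$

where the $e_{ij}$ are matrix units.

We now translate (23) for this $L$. Let $Z_A,Z_B$ be of the form (29), and suppose they are *matched* with $Z$ in the following sense:

- the data of $A$ and $B$ have the same $r$ and $r'$;
- the pair $(\gamma,\gamma')$ equals $(\gamma_0,\gamma_1)$ for $B$ and $(\gamma_1,\gamma_2)$ for $A$;
- the graph of $Z$ is given by (31) for some $x$, with the same $r,r'$, with $(\gamma,\gamma')=(\gamma_0,\gamma_2)$, and with $\rho=\rho_A\rho_B$.

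Under these conditions we claim that

$$
\text{(23) holds}\iff x_A=x\mathcal S_B\ \text{ and }\ x_B=x\mathcal S_A. \tag{33}
$$

Let $\hat Z_A,\hat Z_B$ be the right sides of (23). They exist because $\Re\Sigma_A,\Re\Sigma_B<0$. If $(u_0,v_0;u_2,v_2)$ is in the graph of $Z$, then

$$
L\,(v_2,u_1,v_1,u_0)^T=(u_2,-v_1,u_1,-v_0)^T.
$$

If in addition $(u_0,v_0;u_1,v_1)$ is in the graph of $\Sigma_B$, it follows that $(u_1,v_1;u_2,v_2)$ is in the graph of $\hat Z_A$. If instead $(u_1,v_1;u_2,v_2)$ is in the graph of $\Sigma_A$, then $(u_0,v_0;u_1,v_1)$ is in the graph of $\hat Z_B$.

Apply this with $v_j=-su_j/\gamma_j$ and the following triples $(u_0,u_1,u_2)$:

| | $s=r$ | $s=r'$ |
|---|---|---|
| for $\hat Z_A$ | $(x,\ x\mathcal S_B,\ 1)$ | $(\bar{\mathcal S}_B,\ \rho_B,\ \rho\bar x\bar{\mathcal S}_B)$ |
| for $\hat Z_B$ | $(x\mathcal S_A,\ 1,\ \mathcal S_A)$ | $(1,\ \rho_B\bar x\bar{\mathcal S}_A,\ \rho\bar x)$ |

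The graph of $\hat Z_A$ is thus that of $Z_A$ in (31), with $x_A$ replaced by $x\mathcal S_B$. Likewise, the graph of $\hat Z_B$ is that of $Z_B$ with $x_B$ replaced by $x\mathcal S_A$. A plane spanned by one vector of each type determines these vectors up to scalars. This proves (33).

**Step 5: existence.** Apply Appendix A.1 to $L+\delta$ with $\delta>0$, obtaining $Z_A^\delta$ and $Z_B^\delta$. By (32), as $\delta\to0$ the resolvents $\mathbf G_A(Z_A^\delta)$ and $\mathbf G_B(Z_B^\delta)$ converge in norm to

$$
E_A\Big[\begin{pmatrix}1&0\\0&B\end{pmatrix}\mathbf G\begin{pmatrix}1&0\\0&B^*\end{pmatrix}\Big],\qquad E_B\Big[\begin{pmatrix}A^*&0\\0&1\end{pmatrix}\mathbf G\begin{pmatrix}A&0\\0&1\end{pmatrix}\Big]. \tag{34}
$$

The real part of $\mathbf G$ is bounded below by a positive constant. By freeness, $E_A(BB^*)$ and $E_B(A^*A)$ are positive scalars. So both operators in (34) have real part bounded below by a positive constant.

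Hence $Z_A^\delta,Z_B^\delta$ converge to matrices $Z_A,Z_B$ with positive definite real part, whose resolvents are (34). These limits depend continuously on $(z,\epsilon)$. They inherit from $\mathbf G$ the symmetry $T^*=JTJ$, where $J=\operatorname{diag}(1,-1)$. They are therefore of the form (29), and they define the points $(z_A,\epsilon_A)$ and $(z_B,\epsilon_B)$. Equations (23) pass to the limit.

Now insert (34) into Step 2. We find

$$
\gamma_B=\gamma_{AB},\qquad\gamma'_B=\tau(B\mathbf G_{22}B^*)=\gamma_A,\qquad\gamma_A'=\gamma'_{AB}.
$$

Thus $\rho_{AB}=\rho_A\rho_B$. By (30), the number $p+r$ equals $\tau(AB\,\mathbf G_{21})$ for each of $A$, $B$ and $AB$. The number $rr'$ is also common: use the first expression in (30) for $A$, and the second for $B$.

So the three operators have the same $p$ and $r$, and the matrices are matched. Then (33) gives the first two equations of (15). The last one is the relation stated after (14), applied to $AB$. For $z\ne0$ we have $x\neq0$, and

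$$
x\mathcal S_{AB}=\frac p{1+p}=x_A\mathcal S_A=x\mathcal S_A\mathcal S_B.
$$

This proves (16) for $z\ne0$, and continuity covers $z=0$.

**Step 6: uniqueness.** Take any solution of (15). Since $x_A\mathcal S_A=x_B\mathcal S_B$, we have $p_A=p_B$. Put $h=cr_A/\sigma>0$. The last equation of (15) says that the first line of (14) holds for $(z,\epsilon,\rho,h)$ and the common $r,r'$. Choose $Z_A,Z_B$ at the two points with $\gamma_B=h$ and $\gamma_A=\rho_Bh$. By Step 3 they are matched with $Z$, so (23) holds by (33).

The uniqueness in (21) does not apply directly, because $\Re L$ is singular. Put $\Sigma=\Sigma_A\oplus\Sigma_B$ and $\Gamma_1=(L-\Sigma)^{-1}$. By (23), the diagonal blocks of $\Gamma_1$ are $G_A$ and $G_B$. For $t\in[0,1]$, let $\Gamma_t$ be obtained by multiplying the off-diagonal blocks by $t$.

The map $\Phi(\Gamma)=\Re\Gamma+\Gamma^*(\Re\Sigma)\Gamma$ is concave, since $\Re\Sigma<0$. Moreover,

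$$
\Phi(\Gamma_1)=\Gamma_1^*(\Re L)\Gamma_1\ge0,\qquad\Phi(\Gamma_0)=G_A^*(\Re Z_A)G_A\oplus G_B^*(\Re Z_B)G_B>0.
$$

Hence $\Phi(\Gamma_t)>0$ for $t<1$. It follows that $\Gamma_t$ is invertible and that $L_t=\Gamma_t^{-1}+\Sigma$ has positive definite real part.

The diagonal blocks of $(L_t-\Sigma)^{-1}$ are still $G_A$ and $G_B$. Thus (23) holds for $L_t$ with the same $Z_A,Z_B$. By the uniqueness in (21), $\mathbf G_A(Z_A)$ is the $aa$ block of $E_A(L_t-H)^{-1}$, and $\mathbf G_B(Z_B)$ is the $bb$ block of $E_B(L_t-H)^{-1}$. Letting $t\to1$ shows that these resolvents are (34). The solution is therefore that of Step 5. ∎

### A.4 Derivation of Result 2

If $\rho>0$ and $\sigma<0$ satisfy $1+\sigma>\rho|x|^2$, then (13) is inverted by

$$
c=|x|^2-\sigma/\rho,\qquad z=\bar x/c,\qquad\epsilon=(1-\rho c)(1-c|z|^2)/c>0. \tag{35}
$$

Let $\tau(M)\ne0$, and take $p\in\mathbb C$ and $r<0$ small. By uniqueness and conjugation symmetry, the small solution of (5) at $(p,\bar p,r)$ has $y=\bar x$ and real $w,\sigma$. Both are negative. Apply (35) with $\rho=\sigma/w$. Then $\Pi=cP$, and the second line of (5) says that $\rho$ is given by (12). So $(p,r,x,\mathcal S_1,\mathcal S_3)$ are the data of $M$ at this point $(z,\epsilon)$.

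**Additivity.** If one factor is a scalar $a$, then (11) follows from $F_{aM}(x,y,w,\sigma)=F_M(ax,\bar ay,|a|^2w,\sigma)$. Otherwise, apply the construction above to $A$ and $B$ with the same $(p,r)$. Put

$$
x=\frac p{(1+p)\mathcal S_A\mathcal S_B},\qquad\rho=\rho_A\rho_B,\qquad\sigma=\frac{r(1-\rho|x|^2)}{1+2\Re p},
$$

and define $(z,\epsilon)$ by (35). The system (15) holds by construction. By Result 3, $(x,\bar x,\sigma/\rho,\sigma)$ solves (5) for $AB$, and it is the small solution.

Hence $\mathcal S_1$ and $\mathcal S_3$ are multiplicative at these points, and so is $\mathcal S_2=\overline{\mathcal S_1}$. The points fill an open subset of $\{q=\bar p,\ r\in\mathbb R\}$, which is a set of uniqueness for holomorphic functions. Equation (8) and $\mathcal K(0)=0$ now give (11).

**Equivalence with $\Delta$.** For $(p,r)$ as above, $\mathcal K_M$ determines $x$ and $\rho$ through (6) and (8). It then determines $\sigma$ by the relation after (14), the point $(z,\epsilon)$ by (35), and $h=cr/\sigma$.

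The map $(p,r)\mapsto(z,\epsilon)$ is continuous. It is injective because the data are functions of $(z,\epsilon)$. Its image is therefore open, by invariance of domain. Since $h=\partial_\epsilon\Delta_M$ is real-analytic, it is determined everywhere. So is $\Delta_M$, because $\Delta_M-\log\epsilon\to0$ as $\epsilon\to\infty$.

Conversely, take small $x\in\mathbb C$ and small real $w,\sigma$ with $w<-|x|^2$, and put $c=|x|^2-w$. Then

$$
F_M(x,\bar x,w,\sigma)=-\log c-\Delta_M\Big(\frac{\bar x}c,\ \frac{1+\sigma}c-\frac{|x|^2}{c^2}\Big).
$$

This determines $F_M$, and hence $\mathcal K_M$. ∎

### A.5 Derivation of Result 4

By the free limit theorem for triangular arrays [18], $Y$ exists and $\kappa_{\mathsf w}(Y)=\lim n\,\tau(\mathsf w(X_n,X_n^*))$. For $|\mathsf w|\ge2$, Cauchy–Schwarz gives

$$
|\tau(\mathsf w(X_n,X_n^*))|\le\|X_n\|^{|\mathsf w|-2}\,\tau(X_n^*X_n).
$$

All non-empty moments are thus bounded by $C^{|\mathsf w|}/n$. Hence $F_{1+X_n}-F_1=O(1/n)$ on a fixed neighbourhood of the origin.

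Interpolate linearly between $F_1$ and $F_{1+X_n}$ in (25). By stationarity, the derivative along the interpolation is $F_{1+X_n}-F_1$ evaluated at the current critical point. That point is within $O(1/n)$ of (26). Substituting (26) yields

$$
\mathcal K_{1+X_n}=-\tau\log Q(X_n)+O(n^{-2}),\qquad Q(X)=(1-\tilde\beta X^*)(1-\beta X)-\alpha^2X^*X,
$$

with $\alpha^2,\beta,\tilde\beta$ as in (19). For $T=\begin{pmatrix}\beta X&\alpha X\\\alpha X^*&\tilde\beta X^*\end{pmatrix}$, a Schur complement gives

$$
-\tau\log Q(X)=-(\operatorname{Tr}\otimes\,\tau)\log(1-T)=\sum_{\mathsf w}\frac{\omega_{\mathsf w}}{|\mathsf w|}\,\tau(\mathsf w(X,X^*)).
$$

Therefore $n\mathcal K_{1+X_n}\to2\mathcal H_Y$ uniformly near the origin.

By Result 2, $n\mathcal K_{1+X_n}$ is the transform of the $n$-th product. Each Taylor coefficient of $\mathcal K$ depends continuously on finitely many $*$-moments and on the chosen logarithm of the trace. Also $\tau(B)=e^{\tau(Y)}\ne0$. This proves (19).

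Next suppose $q=\bar p$ and $r<0<r'$. Then $\tilde\beta=\bar\beta$ and $\alpha^2=rr'<0$. The operator $Q(X)=|1-\beta X|^2+|\alpha^2|X^*X$ is then bounded below by a positive constant independent of $X$. In a complex neighbourhood of such a parameter, $\Re Q(sX_n)$ stays bounded below, uniformly in $n$ and $s\in[0,1]$.

A second-order Taylor expansion in $s$ gives, on this neighbourhood,

$$
|\tau\log Q(X_n)|\le C\big(|\tau(X_n)|+\tau(X_n^*X_n)\big)\le C'/n.
$$

These neighbourhoods, together with a small ball around the origin, form a connected open set of parameters $(\alpha^2,\beta,\tilde\beta)$. By Vitali's theorem, $-n\,\tau\log Q(X_n)$ converges on it to a holomorphic extension of $2\mathcal H_Y$.

Both sides of (20) are now real-analytic functions of $(z,\epsilon)$. They agree on an open set by Appendix A.4 and (8), hence everywhere. ∎

### A.6 Examples: Brownian motion and products of projections

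**Free multiplicative Brownian motion.** Take $X_n$ circular of variance $t/n$. The products converge to the free multiplicative Brownian motion at time $t$ [10]. Here $2\mathcal H_Y=t\alpha^2$, so

$$
\mathcal K_B=t\,r(1+p+q+r),\qquad\mathcal S=e^{tr},\qquad\rho=e^{t(1+2\Re p+2r)}.
$$

At points where (17) applies, these give

$$
\log\Big|\frac{1+p}p\Big|^2=t(1+2\Re p),\qquad\arg\frac{1+p}p=\arg z,\qquad z\mathfrak g=\frac12+\frac{\log|z|}t+i\,\Im p.
$$

This agrees with the Brown measure obtained by Driver, Hall and Kemp [9] from a Hamilton–Jacobi equation.

**Products of projections.** Take $-X_n$ to be an orthogonal projection of trace $t/n$. The product of the $n$ complementary projections is the free model of one sweep of the block Kaczmarz algorithm. These products are contractions, so they have bounded limit points $B$. By Result 4, every limit point satisfies

$$
\mathcal K_B=-t\log\big[(1+p)(1+q)+r\big].
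$$

By Result 2, all limit points have the same potential $\Delta_B$ and the same Brown measure. With $D=|1+p|^2+r$, their data at every $(z,\epsilon)$ obey

$$
\mathcal S=e^{-t(1+\bar p)/D},\qquad\rho=e^{-t/D}.
$$

At points where (17) applies, one has $D=t/\log|z|^{-2}$, and the equations reduce to

$$
z=\frac{1+p}p\,|z|^{2(1+\bar p)},\qquad z\,\mathfrak g(z)=1+p-|1+p|^2+\frac t{\log|z|^{-2}}.
$$

The first equation does not involve $t$, and the second depends on $t$ only through its last term.
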